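\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Ia}{\mathcal I_a}
\newcommand{\am}{a_{\max}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D_\chi}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V_b}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
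\newcommand{\fR}{\mathfrak R}
\newcommand{\one}{\mathbf 1}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\essran}{ess\,ran}

\title{Feedback resonance in bilinear control of\\ age--space structured populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the adjoint feedback loop in bilinear control of a nonlocal
age--space structured population whose coefficients and birth law depend on a
scalar measurement of the state. For square-integrable sensors, Yu, Wang and
Liang solved the adjoint equation under the hypothesis that the feedback
transfer operator has an $L^2$ Volterra kernel. We prove that hypothesis and
find the optimal order of growth of the resolvent. We also identify all
time-independent sensors that are bounded on the energy space. For each of
them, along any solution with bounded measurement, we give a necessary and
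sufficient condition for the transfer operator to be quasinilpotent. We
compute its spectrum exactly when the birth sensitivity is piecewise
continuous in time, or when the sensor is an $L^2(\Omega)$-valued measure in
age. For measures, only the atom at age zero contributes to the spectrum.
First-order optimality conditions follow for all square-integrable sensors
and, with bounded data and away from resonance, for all such measures.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The subject of this paper is the adjoint equation of a bilinear control problem
for a population structured by age and position. The vital rates react to a
measurement of the population, so the adjoint equation contains a feedback
loop, which must be inverted to obtain an optimality system. Yu, Wang and
Liang \cite{YWL} inverted it under a hypothesis on its integral kernel. We
remove the hypothesis and determine what governs invertibility.

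Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, and put
\[
\Ia=(0,\am),\qquad Q=(0,T)\times\Ia\times\Omega,\qquad
H=L^2(\Omega;\R^n),\qquad X=L^2(\Ia;H).
\]
With $D_{t,a}=\partial_t+\partial_a$ and no flux through $\partial\Omega$, the
state equation of \cite{YWL} is
\begin{equation}
\label{eq:state}
\begin{gathered}
D_{t,a}y-\nabla_x\cdot(\Sigma(a,x)\nabla_xy)+\cA(E(t),a,x)y+\cN[y]y+\cK(u)y=F,\\
y(t,0,x)=\int_{\Ia}\cB(E(t),a,x)y(t,a,x)\,da,\qquad y(0)=y^0 .
\end{gathered}
\end{equation}
The nonlocal term and the control term are
\[
\cN[y](t,a,x)=\int_{\Ia}\int_\Omega\mathscr K(a,a',x,x')y(t,a',x')\,dx'da',
\qquad \cK(u)=\sum_{j=1}^mu_jK_j(a,x).
\]
The loop is closed by
\begin{equation}
\label{eq:loop}
E(t)=\langle\chi,y(t)\rangle ,
\end{equation}
and we call $\chi$ the \emph{sensor}. Controls lie in the box
$U_{\rm ad}=\{u\in L^\infty(Q;\R^m):u_{\min,j}\le u_j\le u_{\max,j}\}$. The
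cost, with linear observations $\mathcal O_i$, a matrix $C_I$, a target
$y_d\in L^2(Q)$, and weights $\alpha>0$, $\gamma\ge0$, is
\begin{equation}
\label{eq:cost}
J(y,u)=\frac12\sum_{i=1}^{i_0}|\mathcal O_iy-d_i|^2
+\frac\gamma2\int_Q|C_Iy-y_d|^2+\frac\alpha2\int_Q|u|^2 .
\end{equation}

Along a solution $(\bar y,\bar u,\bar E)$, a change in $E$ acts through the
interior and birth sensitivities
\begin{equation}
\label{eq:cb}
c(t)=\partial_E\cA(\bar E(t))\bar y(t)\in X,\qquad
b(t)=\int_{\Ia}\partial_E\cB(\bar E(t))\bar y(t)\,da\in H .
\end{equation}
The adjoint equation reduces to inverting $I-\cT$, where $\cT$ is the
\emph{feedback transfer operator} on $L^2(0,T)$. The central result of
\cite{YWL}, Theorem~4.9, assumes that $\chi\in X$ and that $\cT$ has a backward
Volterra kernel in $L^2$ (Hypothesis~4.5 there). Then $\cT$ is quasinilpotent,
and a Neumann series gives the adjoint. The hypothesis is fully verified in
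\cite{YWL} only for $b=0$, that is, when the feedback does not act on births.

We show that the spectrum of $\cT$ is governed precisely by the birth term,
also for sensors outside $X$, such as counts at a fixed age. Let $U(a,a')$ be
the evolution family of the diffusion. The response of the sensor to newborns
with spatial profile $v$ is described by
\begin{equation}
\label{eq:Gamma}
\Gamma(\lambda)v=\big\langle\chi,\ a\mapsto e^{-\lambda a}U(a,0)v\big\rangle .
\end{equation}
Let $\cD$ be the set of weak limits of the functionals $\Gamma(\lambda_k)$
along sequences with $\Re\lambda_k\to\infty$, and let $\cV\subset H$ be the
essential range of $b$. The \emph{resonance set} is
\begin{equation}
\label{eq:resonance}
\fR=\{\psi v:\ \psi\in\cD,\ v\in\cV\}\subset\mathbb C .
\end{equation}
The following results hold under Assumption~\ref{ass:coeff}, along any solution
with bounded $\bar E$. This boundedness is automatic when $\chi\in X$.

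\paragraph{Main result A: admissible sensors.}
Proposition~\ref{prop:admissible} characterizes the sensors for which
\eqref{eq:loop} is bounded from the energy space into $L^2(0,T)$. These
\emph{admissible} sensors include $X$, all $H$-valued measures of finite
variation in age, age-integrated measurements on $\partial\Omega$, and some
distributions that are not measures.

\paragraph{Main result B: the spectrum of the feedback loop.}
For every admissible sensor,
\[
\cT\text{ is quasinilpotent}\quad\Longleftrightarrow\quad\fR=\{0\}.
\]
If $b$ is piecewise continuous, or if $\Gamma(\lambda)v$ converges as
$\Re\lambda\to\infty$ for each $v\in\cV$, then
\[
\sigma(\cT)=\fR .
\]
In these two cases the adjoint equation is solvable for every source in the
dual of the energy space if and only if $1\notin\fR$
(Theorem~\ref{thm:main}). Without either condition the formula can fail. The
second condition holds for every measure $\chi$, and then $\sigma(\cT)$ is the
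essential range of
\begin{equation}
\label{eq:beta}
\beta(t)=\big(\chi(\{0\}),b(t)\big)_H .
\end{equation}

\paragraph{Main result C: the kernel and sharp resolvent growth.}
For $\chi\in X$ the kernel hypothesis of \cite{YWL} always holds, with
$|\kappa(t,s)|\le C(1+\|\chi(s-t)\|_H)$. If $\chi\in L^r(\Ia;H)$ with
$2\le r\le\infty$ and $1/r+1/r'=1$, then
\[
\|(I-\varrho\cT)^{-1}\|\le\exp\big(C(1+|\varrho|^{r'})\big),
\qquad\varrho\in\mathbb C
\]
(Theorem~\ref{thm:kernel}). The exponent $r'$ cannot be lowered.

\paragraph{Main result D: the optimality system.}
Let $\chi\in X$. Alternatively, let $\chi$ be a measure, let the data be
bounded as in Assumption~\ref{ass:measure}, and suppose
$\essinf|1-\beta|>0$. Then there is a local $C^1$ control-to-state map, and a
local minimizer satisfies the first-order system with a unique adjoint
(Theorems~\ref{thm:C1} and~\ref{thm:optimality}). The cost may contain
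instantaneous observations $(\eta_i,y(t_i))_X$ without extra regularity. At
resonance, even local uniqueness of the state can fail.

\medskip
We do not address existence of minimizers, or observations at a single point of
$Q$. Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:state}
treats sensors and the state equation, and Section~\ref{sec:adjoint} computes
the spectrum. Section~\ref{sec:opt} contains the optimality system and the
examples showing sharpness.

\section{Literature Review}
\label{sec:lit}

Age-structured models whose vital rates depend on the population go back to
Gurtin and MacCamy \cite{GM}; see \cite{Webb} for the general theory and
\cite{Walker} for the semigroup with diffusion. Azmi and Schlosser \cite{AS}
studied bilinear control of a nonlocal age--space model without the loop
\eqref{eq:loop}. Our construction of linear solutions along cohorts follows
theirs. The closed-loop problem, the operator $\cT$, the resolvent form of the
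adjoint and the splitting of the switching function come from \cite{YWL}.
Resonance of the stationary loop in a size-structured model is studied in
\cite{YW}.

Solvability of a linear loop is also a classical question of systems theory.
For a time-invariant well-posed system, Weiss \cite{Weiss} showed that a
constant feedback is admissible exactly when the return difference has a
bounded inverse on some right half-plane; see also \cite{Staffans}. Schnaubelt
\cite{Schnaubelt} developed feedback theory for nonautonomous regular systems,
and \cite{MP} applies regular systems to delayed birth laws. For a pure
convolution on an interval, our spectral formula is a case of Fuhrmann's
theorem on functions of the compressed shift \cite{Fuhrmann}. The role of an
atom at zero is familiar from Volterra equations with measure kernels
\cite{GLS}. The study of a causal operator through its diagonal blocks on fine
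partitions goes back to Ringrose \cite{Ringrose}; see also \cite{BK}.

We use these ideas, and add three things. We identify the sensors that the
age--space energy theory allows. We show that on short time intervals the
nonautonomous loop is close to the birth sensitivity followed by one fixed
convolution. From this we obtain the spectrum itself, including for sensors
that are not regular in the sense of \cite{Weiss}.

\section{State equation, admissible sensors, and differentiability}
\label{sec:state}

\subsection{Structural assumptions and the solution space}

Write $H^1=H^1(\Omega;\R^n)$ and $V=L^2(\Ia;H^1)$. Spaces are complexified when
Fourier transforms or spectra occur, and functionals are extended
complex-linearly. The next assumption is in force throughout.

\begin{assumption}[Coefficients and data]
\label{ass:coeff}
The coefficients $\Sigma$, $\mathscr K$, $K_j$ are bounded and measurable, and
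$\Sigma\xi:\xi\ge\sigma_0|\xi|^2$ for all $\xi\in\R^{n\times d}$, with
$\sigma_0>0$. The matrices $\cA,\cB$ are measurable in $(a,x)$ and $C^2$ in
$E$. They and their first two $E$-derivatives are bounded when $E$ ranges over
a bounded set. Finally, $y^0\in X$ and $F\in L^2(0,T;V')$.
\end{assumption}

Define $L(a):H^1\to(H^1)'$ by
$\langle L(a)v,v'\rangle=\int_\Omega\Sigma\nabla v:\nabla v'$. For an interval
$I_0$ let
\[
W(I_0)=L^2(I_0;H^1)\cap H^1(I_0;(H^1)')\subset C(\overline{I_0};H),
\qquad W=W(\Ia).
\]
By Lions' theorem \cite[Ch.~III]{Lions}, the problem $Y'+LY=f$, $Y(a_0)=v$ on
$I_0=(a_0,a_1)\subset\Ia$ has a unique solution in $W(I_0)$, and
\begin{equation}
\label{eq:lions}
\|Y\|_{W(I_0)}^2+\max\|Y\|_H^2\le
C\big(\|v\|_H^2+\|f\|^2_{L^2(I_0;(H^1)')}\big),
\end{equation}
with $C$ independent of $I_0$. The case $f=0$ defines the contractions
$U(a,a_0)$ on $H$.

The cohort born at time $s\in(-\am,T)$ is $Y_s(a)=y(s+a,a)$, defined on
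$I_s=\Ia\cap(-s,T-s)$. If $y\in L^2(0,T;V)$ and $D_{t,a}y\in L^2(0,T;V')$, then
$Y_s\in W(I_s)$ for a.e.\ $s$. We always use the representative that is
continuous along a.e.\ cohort, and set
\[
y^\sharp(s)=\max_{a\in\overline{I_s}}\|Y_s(a)\|_H .
\]
The energy space $\cY$ consists of the functions with finite norm
\[
\|y\|_\cY=\|y\|_{L^2(0,T;V)}+\|D_{t,a}y\|_{L^2(0,T;V')}
+\|y^\sharp\|_{L^2(-\am,T)} .
\]
Since $(\|Y_s\|_H^2)'=2\langle Y_s',Y_s\rangle$, the last term can be replaced
by the $L^2$ norms of the traces at $t=0$ and $a=0$. Dominated convergence in
$s$ and continuity of translations give $\cY\hookrightarrow C([0,T];X)$. Thus
$\cY$ is the space used in \cite{YWL}.

\subsection{Admissible sensors}

Call $\chi\in W'$ \emph{admissible} if
\begin{equation}
\label{eq:admissible}
\sup_{\xi\in\R}\|e^{-i\xi a}\chi\|_{W'}<\infty .
\end{equation}

\begin{proposition}[Sensors bounded on the energy space]
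\label{prop:admissible}
Let $\chi\in W'$. The map $y\mapsto\langle\chi,y(\cdot)\rangle$, defined on
$\cY\cap L^2(0,T;W)$, extends to a bounded operator $\cE:\cY\to L^2(0,T)$ if
and only if $\chi$ is admissible. The extension is unique. It is local in time:
if $y$ vanishes on a time interval, so does $\cE y$.
\end{proposition}

\begin{proof}
For $v\in W$, the function $y=e^{i\xi(t-a)}v(a)$ satisfies
$\|y\|_\cY\le C\|v\|_W$ uniformly in $\xi$, and
$|\langle\chi,y(t)\rangle|=|\langle\chi,e^{-i\xi a}v\rangle|$. Hence
\eqref{eq:admissible} is necessary.

For the converse, let $\cY_\R$ be the space of functions $y(t,a)=Y(t-a)(a)$ with
$Y\in L^2(\R;W)$, normed by $Y$. The Fourier transform in time is
$\hat y(\xi)=e^{-i\xi a}\hat Y(\xi)$. By \eqref{eq:admissible} and Plancherel's
theorem,
\begin{equation}
\label{eq:Efourier}
\widehat{\cE y}(\xi)=\langle\chi,e^{-i\xi a}\hat Y(\xi)\rangle
\end{equation}
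defines a bounded map $\cY_\R\to L^2(\R)$. On $\cY_\R\cap L^2(\R;W)$ it equals
$\langle\chi,y(\cdot)\rangle$. This subspace is dense, because it contains all
$y$ with compactly supported $\hat Y$. Therefore $\cE(\phi y)=\phi\,\cE y$ for
every $y\in\cY_\R$ and every $\phi=\phi(t)$ in $C_c^\infty(\R)$, which gives
locality.

Restriction maps $\cY_\R$ boundedly into $\cY$. It has a bounded right inverse:
continue each cohort forward by $Y'+LY=0$ and backward by $-Y'+LY=0$, and apply
\eqref{eq:lions}. By locality, $\cE$ descends to $\cY$. Multiplying by
$\phi\in C_c^\infty(0,T)$ shows that it extends the given map, and density
gives uniqueness.
\end{proof}

Every $\chi\in V'$ is admissible, since multiplication by $e^{-i\xi a}$ is an
isometry of $V$. This covers integrals over $\Ia\times\partial\Omega$ with $L^2$
weights. By a \emph{measure} we mean an $H$-valued measure $\chi$ on $[0,\am]$
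with finite variation $\mu=|\chi|$. Measures are admissible because
$W\hookrightarrow C([0,\am];H)$, and
\begin{equation}
\label{eq:Emeasure}
\cE y(t)=\int_{[0,\am]}\big(y(t,a),\chi(da)\big)_H,\qquad
|\cE y|\le\mu*y^\sharp\quad\text{a.e.}
\end{equation}
Indeed, the integral is bounded from $\cY_\R$ to $L^2(\R)$ by Young's
inequality, and it agrees with $\cE y$ when $\hat Y$ has compact support. We
regard $\chi\in X$ as the measure $\chi(a)\,da$.

A \emph{solution} of the closed loop is a function $y\in\cY$ that satisfies
\eqref{eq:state} weakly with $E=\cE y\in L^\infty(0,T)$. The nonlinear results
use the following assumption; Theorem~\ref{thm:main} does not.

\begin{assumption}[Measure sensors]
\label{ass:measure}
Either $\chi\in X$, or $\chi$ is a measure, $y^0\in L^\infty(\Ia;H)$ and
$F\in L^\infty((0,T)\times\Ia;H)$.
\end{assumption}

Under this assumption every solution satisfies
\begin{equation}
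\label{eq:mubound}
\mu*y^\sharp\in L^\infty(0,T).
\end{equation}
In the first case this is the Cauchy--Schwarz inequality. In the second, the
birth law gives $y(\cdot,0)\in L^\infty(0,T;H)$, and Gronwall's inequality on
each cohort shows that $y^\sharp$ is bounded.

\subsection{The frozen linear problem}

Let $C_0,B_0\in L^\infty(Q;\R^{n\times n})$ and $\tilde y\in\cY$. Put
$Mz=C_0z+\cN[z]\tilde y$ and $Rz=\int_{\Ia}B_0z\,da$, and consider
\begin{equation}
\label{eq:linear}
D_{t,a}z+Lz+Mz=f,\qquad z(\cdot,0)=Rz+g,\qquad z(0)=z^0 .
\end{equation}

\begin{lemma}[Linear well-posedness]
\label{lem:linear}
For $(f,g,z^0)\in L^2(0,T;V')\times L^2(0,T;H)\times X$, problem
\eqref{eq:linear} has a unique solution $z\in\cY$. The solution map is bounded
and causal.
\end{lemma}

\begin{proof}
If $M=R=0$, solve on each cohort. Integrating \eqref{eq:lions} in $s$ gives the
bound in $\cY$. Stopping the cohorts at time $t$ gives
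\[
\|z(t)\|_X^2\le C\|z^0\|_X^2+C\int_0^t\big(\|f\|_{V'}^2+\|g\|_H^2\big).
\]
In general $M(t):X\to X$ and $R(t):X\to H$ are uniformly bounded. Treating $Mz$
and $Rz$ as data therefore gives a causal map on $C([0,T];X)$ that contracts
the norm $\sup_te^{-\lambda t}\|z(t)\|_X$ for large $\lambda$.
\end{proof}

Functions on $(0,T)$ are extended by zero. For a measure $\chi$, let $\mu_1$ be
the sum of $\mu|_{(0,\am]}$ and Lebesgue measure on $(0,\infty)$, and set
\[
\Phi(\lambda)=\int e^{-\lambda a}\mu_1(da)
=\frac1\lambda+\int_{(0,\am]}e^{-\lambda a}\mu(da).
\]
Then $\Phi(\lambda)\to0$ as $\lambda\to\infty$. Convolution with $\mu_1$ has
norm at most $\Phi(\lambda)$ in the \emph{weighted norms}
$\|e^{-\lambda t}\theta\|_{L^2(0,T)}$ and
$\|e^{-\lambda t}\theta\|_{L^\infty(0,T)}$.

\begin{lemma}[Cohort estimate]
\label{lem:cohort}
Let $w\in L^2(-\am,T)$ with $w\ge1+\tilde y^\sharp$, and let
$\vartheta\in L^2(0,T)$. Suppose that $z$ solves \eqref{eq:linear} with $z^0=0$,
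$\|f(t,a)\|_H\le\vartheta(t)w(t-a)$ and $\|g(t)\|_H\le\vartheta(t)$. Then, at
every point of a.e.\ cohort,
\begin{equation}
\label{eq:cohort}
\|z(t,a)\|_H\le C\vartheta(t-a)+Cw(t-a)\int_0^t\vartheta .
\end{equation}
If $\chi$ is a measure and $\mu*w\in L^\infty(0,T)$, then
\begin{equation}
\label{eq:dominate}
\big|\cE z(t)-(\chi(\{0\}),g(t))_H\big|\le C(\mu_1*\vartheta)(t)
\end{equation}
for a.e.\ $t$, and for every $t$ if $\chi\in X$. The constants depend on
$C_0,B_0,\tilde y$ only through $\|C_0\|_\infty$, $\|B_0\|_\infty$ and $w$.
\end{lemma}

\begin{proof}
Put $Z(t)=\int_{\Ia}\|z(t,a)\|_H\,da$. The kernels are bounded, so
$\|Rz(t)\|_H+\|\cN[z](t)\|_\infty\le CZ(t)$. Variation of constants and
Gronwall's inequality along the cohort through $(t,a)$ give
\[
\|z(t,a)\|_H\le C(\vartheta+Z)(t-a)+Cw(t-a)\int_0^t(\vartheta+Z).
\]
Integration in $a$ yields $Z(t)\le C\int_0^t(\vartheta+Z)$, hence
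$Z(t)\le C\int_0^t\vartheta$. Since $w\ge1$, this proves \eqref{eq:cohort}.
To obtain \eqref{eq:dominate}, integrate \eqref{eq:cohort} against $\mu$ over
$(0,\am]$, and at $a=0$ use $\|z(t,0)-g(t)\|_H\le CZ(t)$.
\end{proof}

\subsection{Closed-loop well-posedness and differentiability}

Let $y_1,y_2$ solve \eqref{eq:state} with the same control and prescribed
$E_1,E_2\in L^\infty(0,T)$. Their difference $y_2-y_1$ solves \eqref{eq:linear}
with $z^0=0$ and
\begin{gather*}
C_0=\cA(E_2)+\cN[y_2]+\cK(u),\qquad B_0=\cB(E_2),\qquad\tilde y=y_1,\\
f=(\cA(E_1)-\cA(E_2))y_1,\qquad g=\int_{\Ia}(\cB(E_2)-\cB(E_1))y_1\,da .
\end{gather*}
If $\chi$ is a measure and $y_1$ satisfies \eqref{eq:mubound},
Lemma~\ref{lem:cohort} gives
\begin{equation}
\label{eq:difference}
|\cE(y_2-y_1)-\beta_{12}(E_2-E_1)|\le C\mu_1*|E_2-E_1| ,
\end{equation}
where
$\beta_{12}=\big(\chi(\{0\}),\int_0^1\!\int_{\Ia}
\partial_E\cB(E_1+\tau(E_2-E_1))y_1\,da\,d\tau\big)_H$.

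\begin{proposition}[Sensors with no atom at birth]
\label{prop:global}
Let Assumption~\ref{ass:measure} hold with $\chi(\{0\})=0$, and let
$u\in L^\infty(Q;\R^m)$. The closed loop has at most one solution. It has one
if, in addition, $\cB$ is bounded and
$(\cA(E)+\cN[y]+\cK(u))\eta\cdot\eta\ge-c_0|\eta|^2$ for some $c_0$ and all
$E\in\R$, $y\in X$, $\eta\in\R^n$.
\end{proposition}

\begin{proof}
Here $\beta_{12}=0$, so uniqueness follows from \eqref{eq:difference} in a
weighted norm with $C\Phi(\lambda)<1$.

For existence, prescribe $E\in L^\infty(0,T)$. The map $y\mapsto\cN[y]y$ is
Lipschitz on bounded subsets of $X$, so \eqref{eq:state} has a unique local
solution $y_E$. The energy identity and the two extra conditions bound
$\|y_E(t)\|_X$ independently of $E$, so $y_E$ exists on $[0,T]$. The same
identity on single cohorts gives $1+y_E^\sharp\le w$, where
\[
w(s)=C\big(1+\one_{s<0}\|y^0(-s)\|_H
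+\|F(s+\cdot,\cdot)\|_{L^2(I_s;(H^1)')}\big)
\]
does not depend on $E$. By Assumption~\ref{ass:measure}, $\mu*w$ is bounded.
Thus $E\mapsto\cE y_E$ takes values in a fixed closed ball of $L^\infty(0,T)$.
By \eqref{eq:difference} it is a contraction of this ball in a weighted norm.
\end{proof}

From now on fix an admissible sensor and a solution $(\bar y,\bar u,\bar E)$;
no dissipativity is assumed. In \eqref{eq:linear} take
\[
C_0=\cA(\bar E)+\cN[\bar y]+\cK(\bar u),\qquad B_0=\cB(\bar E),\qquad
\tilde y=\bar y,\qquad z^0=0 .
\]
Let $\cP=L^2(Q;\R^n)\times L^2(0,T;H)$. Denote by $\cG:\cP\to\cY$ the solution
map $(f,g)\mapsto z$, and by $\cG_0$ the same map for $M=R=0$. With
$\Pi z=(-Mz,Rz)$ we have
\begin{equation}
\label{eq:GG0}
\cG=\cG_0+\cG_0\Pi\cG=\cG_0+\cG\Pi\cG_0 .
\end{equation}
Using \eqref{eq:cb}, define
\[
\Lambda\theta=(-\theta c,\theta b),\qquad\cF=\cE\cG\Lambda .
\]
The \emph{forward loop} $\cF$ is a bounded causal operator on $L^2(0,T)$. Under
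Assumption~\ref{ass:measure}, Lemma~\ref{lem:cohort} with
$w=1+\bar y^\sharp$ and $\vartheta=C|\theta|$ gives
\begin{equation}
\label{eq:Fdom}
|\cF\theta-\beta\theta|\le C\mu_1*|\theta| .
\end{equation}

\begin{theorem}[Control-to-state map away from resonance]
\label{thm:C1}
Let Assumption~\ref{ass:measure} hold and let $\essinf|1-\beta|>0$. There are
$\varepsilon>0$, a neighborhood $\mathcal U$ of $\bar u$ in $L^\infty(Q;\R^m)$
and a $C^1$ map $S:\mathcal U\to\cY$ such that $S(u)$ is the only solution with
control $u$ and $\|E-\bar E\|_\infty<\varepsilon$. The derivative
$z=S'(\bar u)h$ satisfies
\begin{equation}
\label{eq:linearized}
z=\cG\big((-\cK(h)\bar y,0)+\Lambda\cE z\big).
\end{equation}
\end{theorem}

\begin{proof}
Let $w=1+\bar y^\sharp$. Let $\cZ\subset\cY$ and $\cP_w\subset\cP$ be the Banach
spaces with norms
\[
\|z\|_\cY+\|z^\sharp/w\|_\infty
\qquad\text{and}\qquad
\operatorname*{ess\,sup}_{t,a}\frac{\|f(t,a)\|_H}{w(t-a)}
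+\|g\|_{L^\infty(0,T;H)} .
\]
Then $\bar y\in\cZ$. The operator $\cG:\cP_w\to\cZ$ is bounded by
\eqref{eq:cohort} with constant $\vartheta$, and $\cE:\cZ\to L^\infty(0,T)$ is
bounded by \eqref{eq:Emeasure} and \eqref{eq:mubound}. The maps
$E\mapsto\cA(E),\cB(E)$ are $C^1$ from $L^\infty(0,T)$ to $L^\infty(Q)$.
Composing them with bounded linear and bilinear maps shows that
\[
\Psi(y,u)=\Big(-\big(\cA(\cE y)+\cN[y]+\cK(u)\big)y,\
\int_{\Ia}\cB(\cE y)y\,da\Big)
\]
is $C^1$ from $\cZ\times L^\infty$ to $\cP_w$, with
$\partial_y\Psi(\bar y,\bar u)=\Pi+\Lambda\cE$. For $z\in\cZ$, the function
$\bar y+z$ is a solution exactly when
\[
z-\cG\big(\Psi(\bar y+z,u)-\Psi(\bar y,\bar u)-\Pi z\big)=0 .
\]
The $z$-derivative of the left side at $(0,\bar u)$ is $I-\cG\Lambda\cE$. By
\eqref{eq:Fdom}, in a weighted norm $I-\cF$ is an arbitrarily small perturbation
of multiplication by $1-\beta$. It is therefore invertible on $L^\infty(0,T)$,
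and $I+\cG\Lambda(I-\cF)^{-1}\cE$ inverts $I-\cG\Lambda\cE$ on $\cZ$. The
implicit function theorem gives $S$, with values in $\cZ$, and
\eqref{eq:linearized}.

Let $y_1=S(u)$, and let $y_2$ be any solution with
$\|E_2-\bar E\|_\infty<\varepsilon$. If $\varepsilon$ and $\mathcal U$ are
small, $\beta_{12}$ is uniformly close to $\beta$. Then \eqref{eq:difference}
gives $|E_2-E_1|\le C\mu_1*|E_2-E_1|$. Hence $E_2=E_1$, and so $y_2=y_1$.
\end{proof}

\section{Adjoints and the spectrum of the feedback loop}
\label{sec:adjoint}

\subsection{Reduced and feedback-corrected adjoints}

For $q\in\cY'$ the reduced adjoint is $P_{\rm red}=\cG^*q\in\cP$. The two
components of an adjoint $P=(p,\zeta)$ are the multipliers of the equation and
of the birth law. Put
\[
\ell(P)(t)=(\Lambda^*P)(t)=-(c(t),p(t))_X+(b(t),\zeta(t))_H .
\]
The feedback-corrected adjoint equation and the transfer operator are
\begin{equation}
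\label{eq:adjoint}
P=\cG^*\big(q+\cE^*\ell(P)\big),\qquad\cT=\ell\,\cG^*\cE^*=\cF^* .
\end{equation}

For $\chi\in X$ these are the objects of \cite{YWL}. To see this, let
$q\in L^2(Q)$. Integration by parts along cohorts shows that
$\cG_0^*q=(p,p(\cdot,0))$, where $-D_{t,a}p+L^*p=q$ and $p$ vanishes at $t=T$
and at $a=\am$. By \eqref{eq:GG0}, $\cG^*q=\cG_0^*(q+\Pi^*\cG^*q)$. Hence
$\cG^*q=(p,p(\cdot,0))$, where now
\[
-D_{t,a}p+L^*p+M^*p-\cB(\bar E)^\top p(\cdot,0)=q .
\]
This is the reduced adjoint equation of \cite{YWL}, and $\cE^*\theta=\theta\chi$.

Since $\cT$ is the transpose of $\cF$, the two have the same spectrum, and their
powers and resolvents have the same norms. We work with $\cF$.

\subsection{The loop on short time intervals}

The function $\Gamma$ in \eqref{eq:Gamma} is entire, and
$\|\Gamma(\lambda)\|\le C(1+|\lambda|)$ for $\Re\lambda\ge0$. By
\eqref{eq:admissible} it is bounded on the imaginary axis. The
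Phragm\'en--Lindel\"of principle shows that it is bounded on $\Re\lambda\ge0$.
In particular $\cD$ is nonempty and weakly compact. The vector $b(t)$ is a
continuous function of $(\bar E(t),\bar y(t))$, which stays in a compact subset
of $\R\times X$. So $\cV$ is compact in $H$, and $\fR$ is compact.

For a bounded holomorphic function $\phi$ on the right half-plane, let
$\phi(\partial_t)$ be the Fourier multiplier with symbol $\phi(i\xi)$. It is
causal by the Paley--Wiener theorem. For an interval $\Delta\subset(0,T)$ we
write $\phi_\Delta$ and $\cF_\Delta$ for the compressions of $\phi(\partial_t)$
and $\cF$ to $L^2(\Delta)$. Compression to an interval is multiplicative on
causal operators.

\begin{lemma}[Principal part]
\label{lem:principal}
There is $C$ such that, for every interval $\Delta\subset(0,T)$ and every
$\theta\in L^2$ supported in $\Delta$,
\[
\|\cF\theta-\Gamma(\partial_t)(\theta b)\|_{L^2(\Delta)}
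\le C|\Delta|^{1/2}\|\theta\|_{L^2}.
\]
\end{lemma}

\begin{proof}
\emph{Birth sources.} We have $\cG_0(0,g)(t,a)=U(a,0)g(t-a)$. Formula
\eqref{eq:Efourier} therefore gives $\cE\cG_0(0,g)=\Gamma(\partial_t)g$.

\emph{Interior sources.} We claim that
\begin{equation}
\label{eq:L1}
\|\cE\cG_0(f,0)\|_{L^2(0,T)}\le C\|f\|_{L^1(0,T;X)},\qquad f\in L^2(Q).
\end{equation}
This is the usual estimate for admissible observation operators
\cite{Schnaubelt,Staffans}, and we recall the argument. The free problem
without births defines the strongly continuous semigroup
$(\mathbb S(t)v)(a)=\one_{a>t}U(a,a-t)v(a-t)$ on $X$, which vanishes for
$t\ge\am$. The domain $X_1$ of its generator thus consists of the functions
\[
\int_0^\infty\mathbb S(t)v\,dt=\Big[a\mapsto\int_0^aU(a,a')v(a')\,da'\Big],
\qquad v\in X .
\]
By \eqref{eq:lions}, $X_1\hookrightarrow W$. For $v\in X_1$,
Proposition~\ref{prop:admissible} and Lemma~\ref{lem:linear} give
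$\|\langle\chi,\mathbb S(\cdot)v\rangle\|_{L^2(0,T)}\le C\|v\|_X$. For
$f\in C([0,T];X_1)$, Duhamel's formula gives
\[
\cE\cG_0(f,0)(t)=\int_0^t\langle\chi,\mathbb S(t-\tau)f(\tau)\rangle\,d\tau .
\]
Minkowski's inequality and density prove \eqref{eq:L1}.

\emph{Conclusion.} The function $z=\cG\Lambda\theta$ vanishes before $\Delta$,
and $\sup_t\|z(t)\|_X\le C\|\theta\|_{L^2}$. By \eqref{eq:GG0}, causality and
locality, on $\Delta$ we have
\[
\cF\theta=\Gamma(\partial_t)(\theta b)+\Gamma(\partial_t)(\one_\Delta Rz)
-\cE\cG_0(\theta c+\one_\Delta Mz,0).
\]
Both $\|Rz\|_{L^2(\Delta;H)}$ and $\|\theta c+Mz\|_{L^1(\Delta;X)}$ are at most
$C|\Delta|^{1/2}\|\theta\|_{L^2}$.
\end{proof}

The facts we need about convolutions are classical. We include the short proof
because uniformity in $\Delta$ matters.

\begin{lemma}[Convolution blocks]
\label{lem:blocks}
Let $\phi$ be a scalar bounded holomorphic function on the right half-plane, and
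let $\omega>0$.
\begin{enumerate}
\item[(a)] $\|\phi_\Delta\|\le e^{\omega|\Delta|}\sup_{\Re\lambda\ge\omega}|\phi|$.
If $|\phi|\ge\eta>0$ on $\Re\lambda\ge\omega$, then $\phi_\Delta$ is invertible
and $\|\phi_\Delta^{-1}\|\le e^{\omega|\Delta|}/\eta$.
\item[(b)] Let $e_\lambda(t)=(2\Re\lambda)^{1/2}e^{\lambda(t-\sup\Delta)}$. As
$\Re\lambda\to\infty$,
\[
\|e_\lambda\|_{L^2(\Delta)}\to1,\qquad
\|\phi_\Delta e_\lambda-\phi(\lambda)e_\lambda\|_{L^2(\Delta)}\to0 .
\]
\item[(c)] If $\phi_\Delta$ is bounded below by $\eta>0$, then
$\liminf_{\Re\lambda\to\infty}|\phi(\lambda)|\ge\eta$ and $\phi_\Delta$ is
invertible.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $e^{-\omega t}\phi_\Delta e^{\omega t}=\phi(\cdot+\omega)_\Delta$. When
$|\phi|\ge\eta$ on $\Re\lambda\ge\omega$, this operator has the inverse
$(1/\phi(\cdot+\omega))_\Delta$. This proves (a).

For (b), translate so that $\sup\Delta=0$. The Fourier transform of
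$e^{\lambda t}\one_{t<0}$ is $(\lambda-i\xi)^{-1}$, and
$\lambda'\mapsto(\phi(\lambda')-\phi(\lambda))/(\lambda-\lambda')$ belongs to
the Hardy space $H^2$ of the right half-plane. Hence
$\phi(\partial_t)(e_\lambda\one_{t<0})=\phi(\lambda)e_\lambda$ for $t<0$. The
function $e_\lambda\one_{t<0}$ has norm one, and its part outside $\Delta$ has
norm $e^{-|\Delta|\Re\lambda}$. This proves (b). Part (c) follows from (b) and
then (a).
\end{proof}

\subsection{The spectrum and the feedback alternative}

Piecewise continuity below means that, after a change on a null set, $b$ has
one-sided limits everywhere on $[0,T]$ and finitely many discontinuities. It
holds, for example, when $\bar E$ is piecewise continuous or $\cB$ is affine in
$E$.

\begin{theorem}[Spectrum of the feedback loop]
\label{thm:main}
Let Assumption~\ref{ass:coeff} hold, let $\chi$ be admissible, and let
$(\bar y,\bar u,\bar E)$ be a solution.
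\begin{enumerate}
\item[(i)] $\cT$ is quasinilpotent if and only if $\fR=\{0\}$.
\end{enumerate}
Suppose in addition that one of the following holds:
\begin{enumerate}
\item[(R1)] $b:[0,T]\to H$ is piecewise continuous;
\item[(R2)] $\lim_{\Re\lambda\to\infty}\Gamma(\lambda)v$ exists for each
$v\in\cV$. (This is the case if $\fR=\{0\}$.)
\end{enumerate}
Then:
\begin{enumerate}
\item[(ii)] $\sigma(\cT)=\fR$.
\item[(iii)] The adjoint equation \eqref{eq:adjoint} has a solution $P\in\cP$
for every $q\in\cY'$ if and only if $1\notin\fR$. In that case the solution is
unique and equals
\begin{equation}
\label{eq:formula}
P=P_{\rm red}+\cG^*\cE^*(I-\cT)^{-1}\ell(P_{\rm red}).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We assume (R1) or (R2) in Steps 1--4, and prove (i) in Step 5.

\emph{Step 1: model blocks.} For every $\varepsilon>0$ we construct a partition
of $(0,T)$ into consecutive intervals $\Delta_1,\dots,\Delta_N$ and operators
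$\cM_i$ on $L^2(\Delta_i)$ such that
\begin{equation}
\label{eq:model}
\|\cF_{\Delta_i}-\cM_i\|\le\varepsilon .
\end{equation}

Under (R1), given $\varepsilon'\le\varepsilon$, there are arbitrarily fine
partitions and vectors $v_i\in\cV$ with $\|b-v_i\|_H\le\varepsilon'$ a.e.\ on
$\Delta_i$. Put $\cM_i=(\Gamma(\cdot)v_i)_{\Delta_i}$. By
Lemma~\ref{lem:principal} the error is at most
$C(|\Delta_i|^{1/2}+\varepsilon')$, which gives \eqref{eq:model}.

Under (R2), fix $\psi\in\cD$. Then $\Gamma(\lambda)v\to\psi v$ for $v\in\cV$,
and $\fR=\psi(\cV)$ is the essential range of $\psi b$. Let $\cM_i$ be
multiplication by $\psi b(t)$. Since $\cV$ is compact, $b$ is within
$\varepsilon'$, in $L^\infty$, of a simple function with values
$v_1,\dots,v_k\in\cV$. Lemma~\ref{lem:principal} and
Lemma~\ref{lem:blocks}(a) with $\omega=1/|\Delta_i|$ bound the error by
\[
C(|\Delta_i|^{1/2}+\varepsilon')
+e\sum_{j=1}^k\ \sup_{\Re\lambda\ge1/|\Delta_i|}|\Gamma(\lambda)v_j-\psi v_j| .
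\]
Choose first $\varepsilon'$ and then the mesh.

\emph{Step 2: if $\nu\notin\fR$, then $\nu-\cF$ is invertible.} Let
$2\eta=\operatorname{dist}(\nu,\fR)>0$. There is $\omega>0$ such that
$|\nu-\Gamma(\lambda)v|\ge\eta$ for all $v\in\cV$ and $\Re\lambda\ge\omega$.
Otherwise we could pass to the limit along $v_k\to v$ and
$\Gamma(\lambda_k)\rightharpoonup\psi\in\cD$, and obtain
$|\nu-\psi v|\le\eta$. It follows that
\[
\|(\nu-\cM_i)^{-1}\|\le e^{\omega T}/\eta ,
\]
by Lemma~\ref{lem:blocks}(a) under (R1) and directly under (R2). This bound does
not depend on $\varepsilon$. So for small $\varepsilon$ every
$\nu-\cF_{\Delta_i}$ is invertible. By causality, $\nu-\cF$ is a finite lower
triangular block matrix with these diagonal entries, and is therefore
invertible.

\emph{Step 3: if $\nu-\cF$ is bounded below, then $\nu\notin\fR$.} Let $\eta>0$
be a lower bound and take $\varepsilon<\eta/2$. We show by backward induction
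on $i$ that $\nu-\cM_i$ is bounded below by $\eta-\varepsilon$ and that
$\nu-\cF_{\Delta_i}$ is invertible.

Assume this for all indices larger than $i$, and let
$\theta_i\in L^2(\Delta_i)$. The later diagonal blocks are invertible, so we
can choose $\theta_{i+1},\dots,\theta_N$ in turn such that, for
$\theta=\sum_{k\ge i}\theta_k$, the function $(\nu-\cF)\theta$ vanishes after
$\Delta_i$. It vanishes before $\Delta_i$ by causality. Thus
\[
\|(\nu-\cF_{\Delta_i})\theta_i\|=\|(\nu-\cF)\theta\|
\ge\eta\|\theta\|\ge\eta\|\theta_i\| .
\]
By \eqref{eq:model}, $\nu-\cM_i$ is bounded below by $\eta-\varepsilon$. It is
then invertible, by Lemma~\ref{lem:blocks}(c) under (R1), and because it is a
multiplication operator under (R2). Its inverse has norm at most
$(\eta-\varepsilon)^{-1}<\varepsilon^{-1}$, so $\nu-\cF_{\Delta_i}$ is
invertible as well. This completes the induction.

Under (R2) we obtain $|\nu-\psi b|\ge\eta-\varepsilon$ a.e. Under (R1),
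Lemma~\ref{lem:blocks}(c) gives $|\nu-\psi v_i|\ge\eta-\varepsilon$ for all $i$
and all $\psi\in\cD$, and every point of $\cV$ is within $\varepsilon$ of some
$v_i$. Letting $\varepsilon\to0$ gives $\operatorname{dist}(\nu,\fR)\ge\eta$ in
both cases. Steps 2 and 3 prove (ii).

\emph{Step 4: the adjoint equation.} The relations $\theta=\ell(P)$ and
$P=P_{\rm red}+\cG^*\cE^*\theta$ give a bijection between solutions of
\eqref{eq:adjoint} and solutions of $(I-\cT)\theta=\ell(P_{\rm red})$. If
$1\notin\fR$, this yields existence, uniqueness and \eqref{eq:formula}.

Conversely, suppose that \eqref{eq:adjoint} is always solvable. For
$\theta_0\in L^2(0,T)$ take $q=\cE^*\theta_0$. We obtain $\theta$ with
$(I-\cT)\theta=\cT\theta_0$, that is, $(I-\cT)(\theta+\theta_0)=\theta_0$. So
$I-\cT$ is onto, $I-\cF$ is bounded below, and $1\notin\fR$ by Step 3.

\emph{Step 5: quasinilpotence.} If $\fR=\{0\}$, weak compactness shows that
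$\Gamma(\lambda)v\to0$ for $v\in\cV$. Thus (R2) holds, and (ii) gives
$\sigma(\cT)=\{0\}$.

Conversely, let $\cF$ be quasinilpotent and let $\nu\ne0$. The Neumann series
shows that $(\nu-\cF)^{-1}$ is causal. Hence every $\nu-\cF_\Delta$ is bounded
below by $\eta=\|(\nu-\cF)^{-1}\|^{-1}$. Let $\tau\in(0,T)$ be a Lebesgue point
of $b$, let $\Delta=(\tau-\delta,\tau)$, and let
$\Gamma(\lambda_k)\rightharpoonup\psi$ with $\Re\lambda_k\to\infty$. Since $b$
is bounded, the Lebesgue property gives
$\|(b-b(\tau))e_{\lambda_k}\|_{L^2(\Delta;H)}\to0$. Testing $\nu-\cF_\Delta$ on
$e_{\lambda_k}$ and using Lemmas~\ref{lem:principal} and~\ref{lem:blocks}(b),
we get
\[
\eta\le|\nu-\psi b(\tau)|+C\delta^{1/2}.
\]
Letting $\delta\to0$ shows that $\psi b(\tau)\ne\nu$. As $\nu\neq0$ was
arbitrary, $\psi b=0$ a.e.\ for every $\psi\in\cD$. Thus $\fR=\{0\}$.
\end{proof}

\begin{corollary}[For measures, only newborns matter]
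\label{cor:measure}
If $\chi$ is a measure, then (R2) holds along every solution, and
\[
\sigma(\cT)=\fR=\essran\beta .
\]
The same is true for the sum of a measure and an element of $V'$, with $\beta$
computed from the measure. In particular, if there is no atom at age zero, then
$\cT$ is quasinilpotent and \eqref{eq:formula} holds with
$(I-\cT)^{-1}=\sum_{k\ge0}\cT^k$.
\end{corollary}

\begin{proof}
The function $U(\cdot,0)v$ lies in $C([0,\am];H)\cap V$ and equals $v$ at $a=0$.
By dominated convergence, $\Gamma(\lambda)v\to(\chi(\{0\}),v)_H$ for a measure,
and $\Gamma(\lambda)v\to0$ for $\chi\in V'$.
\end{proof}

\subsection{The Volterra kernel and quantitative bounds}

\begin{theorem}[Kernel and resolvent growth]
\label{thm:kernel}
Let Assumption~\ref{ass:measure} hold with $\chi(\{0\})=0$. There is a constant
$C$, depending on the solution, with the following properties.
\begin{enumerate}
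\item[(i)] $\|\cT^k\|\le e^{\lambda T}(C\Phi(\lambda))^k$ for all $\lambda>0$
and $k\ge0$. Hence $\|(I-\varrho\cT)^{-1}\|\le2e^{\lambda T}$ whenever
$2C|\varrho|\Phi(\lambda)\le1$.
\item[(ii)] If $\chi\in X$, extended by zero beyond $\am$, then
\[
(\cT\theta)(t)=\int_t^T\kappa(t,s)\theta(s)\,ds,\qquad
|\kappa(t,s)|\le C\big(1+\|\chi(s-t)\|_H\big).
\]
In particular $\kappa\in L^2$, so Hypothesis~4.5 of \cite{YWL} holds.
\item[(iii)] If $\chi\in L^r(\Ia;H)$ with $2\le r\le\infty$, then for $k\ge1$
and $\varrho\in\mathbb C$,
\[
\|\cT^k\|\le\big(Ck^{-1/r'}\big)^k,\qquad
\|(I-\varrho\cT)^{-1}\|\le\exp\big(C(1+|\varrho|^{r'})\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:Fdom} with $\beta=0$, the norm of $\cF$ in the weighted $L^2$ norm
is at most $C\Phi(\lambda)$. Removing the weight costs a factor $e^{\lambda T}$.
This proves (i).

If $\chi\in X$, then $\cF$ is bounded from $L^2(0,T)$ to $C([0,T])$. Let
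$\kappa(\cdot,s)\in L^2(0,T)$ represent the functional
$\theta\mapsto(\cF\theta)(s)$. The map $s\mapsto\kappa(\cdot,s)$ is bounded and
weakly continuous, hence strongly measurable, so it defines an element of
$L^2((0,T)^2)$. Estimate \eqref{eq:Fdom} holds at every $s$ and reads
\[
|(\cF\theta)(s)|\le C\int_0^s\big(1+\|\chi(s-t)\|_H\big)|\theta(t)|\,dt .
\]
This gives the support of $\kappa$ and its bound, and transposition gives (ii).

In case (iii), H\"older's inequality gives $\Phi(\lambda)\le C\lambda^{-1/r'}$
for $\lambda\ge1$. Apply (i) with $\lambda=k$, and then with $\lambda$ a large
multiple of $1+|\varrho|^{r'}$.
\end{proof}

\begin{remark}
The operator $\cT$ does not involve the cost. For equation \eqref{eq:state},
part (ii) therefore removes the kernel hypothesis from
\cite[Theorem~4.9]{YWL} in each of its observation regimes.
\end{remark}

\section{Optimality system and examples}
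\label{sec:opt}

\subsection{First-order conditions}

Let the observations in \eqref{eq:cost} be arbitrary elements
$\mathcal O_i\in\cY'$. Time averages and instantaneous values
$(\eta_i,y(t_i))_X$ are both allowed. Then $J$ is $C^1$ on
$\cY\times L^\infty$. Put $\cK_j^*(\bar y,p)=-(K_j\bar y)\cdot p\in L^1(Q)$.

\begin{theorem}[First-order necessary condition]
\label{thm:optimality}
Let Assumption~\ref{ass:measure} hold and let $\essinf|1-\beta|>0$; both are
automatic for $\chi\in X$. Suppose that $\bar u$ is an $L^\infty$-local
minimizer of $J(S(u),u)$ on $U_{\rm ad}$. Then \eqref{eq:adjoint} with
$q=\partial_yJ(\bar y,\bar u)$ has a unique solution $P=(p,\zeta)$, given by
\eqref{eq:formula}, and
\[
\int_Q\big(\alpha\bar u+\cK^*(\bar y,p)\big)\cdot(u-\bar u)\ge0
\qquad\text{for all }u\in U_{\rm ad}.
\]
Equivalently, $\bar u_j$ is a.e.\ the projection of
$-\alpha^{-1}\cK_j^*(\bar y,p)$ onto $[u_{\min,j},u_{\max,j}]$.
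\end{theorem}

\begin{proof}
Corollary~\ref{cor:measure} gives $1\notin\fR$, so
Theorem~\ref{thm:main}(iii) provides $P$. Let $z=S'(\bar u)h$. By
\eqref{eq:linearized} and \eqref{eq:adjoint},
\[
\langle q,z\rangle+\int_0^T\ell(P)\,\cE z
=\big(P,(-\cK(h)\bar y,0)+\Lambda\cE z\big)_\cP
=\int_Q\cK^*(\bar y,p)\cdot h+\int_0^T\ell(P)\,\cE z .
\]
So the derivative of the reduced cost in the direction $h$ is
$\int_Q(\alpha\bar u+\cK^*(\bar y,p))\cdot h$. It is nonnegative for
$h=u-\bar u$, because $U_{\rm ad}$ is convex. Varying one component on an
arbitrary measurable set gives the projection formula.
\end{proof}

As in \cite{YWL}, the feedback part of the switching function
$\alpha\bar u+\cK^*(\bar y,p)$ is $S_{\rm fb}=\cK^*(\bar y,p-p_{\rm red})$,
where $p_{\rm red}$ is the first component of $P_{\rm red}$. By
\eqref{eq:formula},
$\|S_{\rm fb}\|_{L^1(Q)}\le C\|(I-\cT)^{-1}\|\,\|\ell(P_{\rm red})\|_{L^2}$.

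\subsection{Examples and sharpness}
\label{subsec:examples}

Unless stated otherwise, take $n=1$, $\am=|\Omega|=1$, $\Sigma=I$, $\cA=0$,
$\mathscr K=0$, $F=0$, $\bar u=0$, $y^0=1$, and
$\cB(E)=1+\sin(E-\langle\chi,1\rangle)$. Then $\bar y\equiv1$ is a solution,
with $c=0$ and $b\equiv1$. For a sensor $\chi=\mu\otimes1$ with $\mu\ge0$,
\begin{equation}
\label{eq:benchmark}
\cF\theta=\mu*\Big(\theta+\sum_{k\ge1}\one_{(0,1)}^{*k}*\theta\Big).
\end{equation}

\paragraph{Optimal resolvent growth.}
Let $\mu(\{0\})=0$, and let $\varrho,\lambda>0$ satisfy
$\varrho\int e^{-\lambda a}\mu(da)=1$. For $\theta(t)=e^{\lambda t}$ on $(0,T)$,
formula \eqref{eq:benchmark} gives
\[
(\theta-\varrho\cF\theta)(t)\le\varrho\int_{a\ge t}e^{\lambda(t-a)}\mu(da)
\le\varrho\,\mu([0,1]).
\]
The operator $(I-\varrho\cF)^{-1}=\sum_k\varrho^k\cF^k$ preserves positivity.
Applying it to this inequality yields
\[
\|(I-\varrho\cT)^{-1}\|\ge
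\frac1{\varrho\,\mu([0,1])}\Big(\frac{e^{2\lambda T}-1}{2\lambda T}\Big)^{1/2}.
\]
For $\chi(a,x)=a^{\varsigma-1}$ with $0<\varsigma\le1$ we have
$\lambda\asymp\varrho^{1/\varsigma}$. Together with
Theorem~\ref{thm:kernel}(i), this gives
\[
\log\|(I-\varrho\cT)^{-1}\|\asymp\varrho^{1/\varsigma}
\qquad(\varrho\to+\infty).
\]
This sensor lies in $L^r(\Ia;H)$ if $\varsigma>1/r'$ or $\varsigma=1$. So the
exponent $r'$ in Theorem~\ref{thm:kernel}(iii) is optimal. The exponent $1/r'$
in the bound on powers is optimal too, since a better one could be summed to a
better resolvent bound. In particular, the optimal order for the class $X$ is
two, whereas bounded kernels give order one \cite[Lemma~4.8]{YWL}.

\paragraph{A count at a fixed age.}
Let $\mu=\delta_{a_0}$ with $0<a_0<\min(1,T)$. By \eqref{eq:benchmark}, $\cF$ is
the delay by $a_0$ plus a compact operator. Hence $\cT$ is not compact and has
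no $L^2$ kernel. It is nevertheless quasinilpotent, and
Theorem~\ref{thm:optimality} applies to this sensor.

\paragraph{Resonance from counting newborns.}
Let $\mu=\delta_0$ and $T<1$, and take the smooth, positive and bounded
fertility $\cB(E)=(E^2-3E+3)^{-1}$. Since $\cB(1)=\cB'(1)=1$, the function
$\bar y\equiv1$ is again a solution, and $\beta\equiv1$. Thus
$\sigma(\cT)=\{1\}$, and the adjoint equation is unsolvable for some
$q\in\cY'$. Resonance therefore occurs in the time-dependent model, without any
stationary reduction.

The state equation degenerates as well. A function $y=1+\theta(t-a)$, with
$\theta$ bounded and zero for negative arguments, is a solution if and only if
$\theta(t)^3=\int_0^t\theta$ a.e. This holds for
\[
\theta(t)=\pm\big(\tfrac23(t-t_0)_+\big)^{1/2},\qquad0\le t_0<T .
\]
The corresponding states are positive and converge uniformly to $\bar y$ as
$t_0\uparrow T$. So the nonresonance condition cannot be dropped from
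Theorem~\ref{thm:C1}.

\paragraph{An oscillating sensor.}
Transfer functions that oscillate at infinity are the standard source of
nonregular systems \cite{Staffans}. Let $\varphi(a)=\sin\log(1-\log a)$ and
\[
\langle\chi_\varphi,v\rangle=-\int_0^1\varphi(a)\frac d{da}(v(a),1)_H\,da,
\qquad v\in W .
\]
Diffusion conserves mass, so $\Gamma(\lambda)v=\phi(\lambda)(v,1)_H$ with
$\phi(\lambda)=\lambda\int_0^1\varphi(a)e^{-\lambda a}da$.
Appendix~\ref{app:symbol} shows that $\chi_\varphi$ is admissible and that
\begin{equation}
\label{eq:symbol}
\phi(\lambda)-\varphi(1/|\lambda|)\to0
\qquad(|\lambda|\to\infty,\ \Re\lambda\ge0).
\end{equation}
By Theorem~\ref{thm:main} under (R1), $\sigma(\cT)=[-1,1]$ along the constant
solution. Appendix~\ref{app:rough} modifies this example so that $\fR=[-1,1]$
but $\pm i\in\sigma(\cT)$. Hence Theorem~\ref{thm:main}(ii) is false if both
(R1) and (R2) are omitted.

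\appendix
\section{Technical details for the oscillating sensor}

\subsection{Admissibility and the symbol}
\label{app:symbol}

Put $\epsilon(a)=(1-\log a)^{-1}$, which increases from $0$ to $1$ on $(0,1]$.
Then $|\varphi'|\le\epsilon(a)/a$ and $|\varphi''|\le3\epsilon(a)/a^2$. For
$\Re\lambda\ge0$, $\lambda\neq0$, let $a_\lambda=1/|\lambda|$ and
$G_\lambda(a)=\lambda\int_0^a\varphi(s)e^{-\lambda s}ds$. Clearly
$|G_\lambda(a)|\le1$ for $a\le a_\lambda$. For $a_\lambda\le a\le1$,
integration by parts gives
\[
G_\lambda(a)=\varphi(a_\lambda)-\varphi(a)e^{-\lambda a}
+\lambda\int_0^{a_\lambda}\big(\varphi(s)-\varphi(a_\lambda)\big)e^{-\lambda s}ds
+\int_{a_\lambda}^a\varphi'(s)e^{-\lambda s}ds .
\]
In the third term,
$|\varphi(s)-\varphi(a_\lambda)|\le\epsilon(a_\lambda)\log(a_\lambda/s)$, so
that term has modulus at most $\epsilon(a_\lambda)$. A second integration by
parts bounds the fourth term by
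\[
a_\lambda\Big(|\varphi'(a_\lambda)|+|\varphi'(a)|
+\int_{a_\lambda}^1|\varphi''|\Big).
\]
This is at most $5$, and for $a=1$ it tends to zero as $|\lambda|\to\infty$.
Since $\varphi(1)=0$ and $\phi(\lambda)=G_\lambda(1)$, we obtain
\eqref{eq:symbol}. We have also shown that $G_\lambda$ is uniformly bounded.
With $f=(v(\cdot),1)_H\in H^1(0,1)$,
\[
\langle\chi_\varphi,e^{-i\xi a}v\rangle
=G_{i\xi}(1)f(1)-\int_0^1\big(\varphi e^{-i\xi a}+G_{i\xi}\big)f'\,da ,
\]
and \eqref{eq:admissible} follows.

\subsection{A rough birth sensitivity}
\label{app:rough}

Take $T\le1$ and $n=2$, with
\[
\cB(E)=\operatorname{diag}(1+\sin E,0),\qquad
\langle\chi,v\rangle=\langle\chi_\varphi,v_1\rangle+\int_\Omega v_2(1,x)\,dx .
\]
Let $y^0=(1,y_2^0(a))$, where $y^0_2$ takes values in $\{0,\pi\}$. There is a
solution with $\bar y_1\equiv1$ and $\bar E(t)=y_2^0(1-t)$. Along it
$b=(b_1,0)$, where $b_1=\cos\bar E$ can be any measurable function with values
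$\pm1$. Thus $\fR=[-1,1]$. As in \eqref{eq:benchmark}, $\cF$ differs from
$\theta\mapsto\phi(\partial_t)(b_1\theta)$ by a compact operator.

Choose disjoint intervals $\Delta_k\subset(0,T)$ of lengths $\delta_k\to0$ with
$\varphi(\delta_k)=1$. On $\Delta_k$ let $b_1$ be a square wave with half-period
$\delta_k'=o(\delta_k)$, where $\varphi(\delta_k')=-1$. Elsewhere let $b_1=1$.
Put $\theta_k=\delta_k^{-1/2}\one_{\Delta_k}$. For each fixed $\tau>0$ we have
$\varphi(\tau a)-\varphi(a)\to0$ as $a\to0$. By \eqref{eq:symbol}, for each
$\xi\ne0$ and each integer $j\ne0$,
\[
\phi(i\xi/\delta_k)\to1,\qquad\phi(i\xi/\delta_k+i\pi j/\delta_k')\to-1 .
\]
Plancherel's theorem and dominated convergence give, in $L^2(\R)$,
\[
(\phi(\partial_t)-1)\theta_k\to0,\qquad
(\phi(\partial_t)+1)\big(e^{i\pi jt/\delta_k'}\theta_k\big)\to0 .
\]
The Fourier series of the square wave has no constant term. Its partial sums,
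multiplied by $\theta_k$, approximate $b_1\theta_k$ in $L^2$, uniformly for large
$k$. Hence $(\phi(\partial_t)+1)(b_1\theta_k)\to0$.

Both $\theta_k$ and $b_1\theta_k$ tend weakly to zero, so the compact part of
$\cF$ is negligible on them. Since $b_1^2=1$, we conclude that
\[
\cF\theta_k+b_1\theta_k\to0,\qquad\cF(b_1\theta_k)-\theta_k\to0 .
\]
Therefore $(\cF^2+I)\theta_k\to0$ while $\|\theta_k\|=1$. As $\cF$ is a real
operator, both $i$ and $-i$ lie in $\sigma(\cF)=\sigma(\cT)$.

\begin{thebibliography}{99}

\bibitem{YWL} J.~Yu, L.~S.~Wang, Y.~Liang,
Bilinear control of age--space structured populations, arXiv:2607.01347 (2026).

\bibitem{GM} M.~E.~Gurtin, R.~C.~MacCamy,
Non-linear age-dependent population dynamics,
\emph{Arch. Ration. Mech. Anal.} 54 (1974), 281--300.

\bibitem{Webb} G.~F.~Webb,
\emph{Theory of Nonlinear Age-Dependent Population Dynamics}, Marcel Dekker, 1985.

\bibitem{Walker} Ch.~Walker,
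Some remarks about the semigroup associated to age-structured diffusive
populations, arXiv:1201.2589 (2012).

\bibitem{AS} B.~Azmi, N.~Schlosser,
Optimal control of general nonlocal epidemic models with age and space
structure, arXiv:2503.01466 (2025).

\bibitem{YW} J.~Yu, L.~S.~Wang,
Endogenous feedback in size-structured transport equations,
arXiv:2607.02877 (2026).

\bibitem{Weiss} G.~Weiss,
Regular linear systems with feedback,
\emph{Math. Control Signals Systems} 7 (1994), 23--57.

\bibitem{Staffans} O.~Staffans,
\emph{Well-Posed Linear Systems}, Cambridge University Press, 2005.

\bibitem{Schnaubelt} R.~Schnaubelt,
Feedbacks for nonautonomous regular linear systems,
\emph{SIAM J. Control Optim.} 41 (2002), 1141--1165.

\bibitem{MP} Z.-D.~Mei, J.-G.~Peng,
A class of linear boundary systems with delays in state, input and boundary
output, arXiv:1510.00705 (2015).

\bibitem{Fuhrmann} P.~A.~Fuhrmann,
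On the corona theorem and its application to spectral problems in Hilbert space,
\emph{Trans. Amer. Math. Soc.} 132 (1968), 55--66.

\bibitem{GLS} G.~Gripenberg, S.-O.~Londen, O.~Staffans,
\emph{Volterra Integral and Functional Equations}, Cambridge University Press, 1990.

\bibitem{Ringrose} J.~R.~Ringrose,
On some algebras of operators,
\emph{Proc. London Math. Soc.} (3) 15 (1965), 61--83.

\bibitem{BK} A.~G.~Baskakov, I.~A.~Krishtal,
Harmonic analysis of causal operators and their spectral properties,
\emph{Izv. Math.} 69 (2005), 439--486.

\bibitem{Lions} J.-L.~Lions,
\emph{Optimal Control of Systems Governed by Partial Differential Equations},
Springer, 1971.

\end{thebibliography}

\end{document}
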